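# The Information Distance Is the Only Pairwise Score That Identifies Latent Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based algorithms for latent tree models compress the joint distribution of each pair of observed variables into one number, the log-determinant information distance. We ask whether any other number would do, and show that none would. If the values of a continuous pairwise score determine every discrete latent tree, by any procedure whatsoever, then the score is a monotone function of the information distance. When only the leaves are observed, the only additional freedom is to add a function of each marginal to the distance. We assume neither additivity nor monotonicity nor smoothness. In particular, mutual informations do not determine a latent tree. We also prove a converse to the fact underlying Chow-Liu grouping, that the minimum spanning tree of the information distances is a contraction of the latent tree. In contrast, with three or more states the mutual-information Chow-Liu tree can be any tree at all. Finally, for smooth summaries of $K$-state variables, we show that $\Theta(K)$ numbers per pair are necessary and sufficient to identify generic quartets without locally encoding the information distance.

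**Keywords:** Latent Tree Models, Identifiability, Information Distance, Chow-Liu Tree

## 1. Introduction

Latent tree models explain the dependence among observed variables through hidden variables arranged on a tree. They are tractable largely because the tree can be read from a table with one entry for each pair of observed variables. The entry is the *information distance*, which adds along paths.

Choi, Tan, Anandkumar and Willsky (2011) use this table in two ways. Their recursive grouping algorithm tests linear identities among the distances. Their CLGrouping algorithm begins with a step that only compares distances: it builds the minimum spanning tree of the observed variables. They prove that this tree arises from the latent tree by contracting each hidden node onto its nearest observed node, called its *surrogate*. For Gaussian and symmetric discrete models it is also the tree of Chow and Liu (1968). For general discrete models, Choi et al. give up the mutual information and keep the distance.

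This paper asks whether that choice was forced. In a fully observed tree, any dependence measure with a strict data processing inequality recovers the structure. Similar freedom would be useful in a latent tree, because the information distance is sensitive to the weakest canonical correlation of a pair. A replacement would not have to be additive. A spanning tree sees only the order of its weights, and a general algorithm may process the table in any way.

We make three contributions. Firstly, we classify the continuous scores from which the latent tree can be determined (Theorem 2). Up to a change of scale and terms involving single marginals, there is only one. Secondly, we characterize the scores whose spanning tree is always a contraction of the latent tree (Theorem 9), and show that the Chow-Liu tree is unconstrained by the latent structure (Theorem 10). Thirdly, we determine up to a constant factor how many numbers per pair are needed to avoid the information distance (Theorem 11).

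### 1.1 Related Work

The log-determinant distance and its use for identifying trees go back to Steel (1994) and Lake (1994); see also Chang (1996). It and its multivariate versions are the input to the later algorithms of Huang et al. (2014), Zhang and Tan (2021) and Devroye et al. (2024). These works show that the distance is sufficient. We study its necessity.

Earlier characterizations prescribe how a statistic must transform. Gronau et al. (2009) study the distance functions that are *additive* for a given substitution model. Sumner et al. (2008) study Markov invariants, which are polynomials that change by a scalar factor under the action of Markov matrices; the determinant is the basic example for two variables. Kong (2020) uses the multiplicativity of the determinant to rank reports independently of unknown noise. Closest to our Lemma 5, Chen et al. (2026) show that their Gram determinant is, up to scaling, the unique reliability score that ranks datasets in the same way for every experiment. Theorem 2 assumes no transformation rule. It derives a local one from identifiability alone, and then adapts the classical argument that homomorphisms from $\mathrm{GL}_k$ to $\mathbb R$ factor through the determinant. We know of no earlier result of this kind.

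Nikolakakis et al. (2019) and Casanellas et al. (2021) give conditions under which the Chow-Liu algorithm recovers a tree from noisy observations. Theorem 10 describes the full extent of its possible failure on latent trees.

### 1.2 Paper Organization

Section 2 introduces the models and scores. Section 3 treats identifiability from one number per pair, Section 4 treats spanning trees, and Section 5 treats several numbers per pair. We conclude in Section 6. The proofs are in the Appendix.

## 2. Latent Tree Models and Pairwise Scores

### 2.1 Mathematical Notation

All variables have $K\ge2$ states, and $k:=K-1$. Let $\Delta$ be the set of strictly positive probability vectors, and let $u\in\Delta$ be uniform. Let $\mathcal J$ be the set of nonsingular $K\times K$ joint probability matrices with positive entries.

A *latent tree* $T$ has observed nodes $V$, with $m=|V|$, and hidden nodes of degree at least three. A *model* is a distribution Markov on $T$ whose joint matrices on the edges lie in $\mathcal J$. The joint matrix $J^{ij}$ of any two distinct nodes then lies in $\mathcal J$. We write $\pi_i$ for the marginal of node $i$. Restricting to positive entries only strengthens our necessity results.

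A model is *leaf-observed* if $V$ is the set of leaves. It is *trivalent* if in addition every hidden node has degree three. A *quartet* is a trivalent model with $m=4$, and its tree is $12|34$, $13|24$ or $14|23$. A *star* is a leaf-observed model with one hidden node $h$. We specify it by its edge matrices $J^{hi}$.

### 2.2 Information Distances and Scores

For $J\in\mathcal J$ with row marginal $\pi$ and column marginal $\nu$, the information distance is
$$d(J):=-\log\frac{|\det J|}{\sqrt{\det D_\pi\det D_\nu}},\qquad D_\pi:=\operatorname{diag}(\pi).$$
For a continuous $g:\Delta\to\mathbb R$, define
$$d_g(J):=d(J)+g(\pi)+g(\nu).$$

**Definition 1 (Score)** A *score* is a continuous function $w:\mathcal J\to\mathbb R$ that is unchanged by transposition and by permutations of the rows or columns. We write $w_{ij}:=w(J^{ij})$. A score *determines* a class of models if any two models in the class with the same $V$ and the same values $(w_{ij})_{i\ne j\in V}$ have the same tree.

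Some regularity is needed, since a discontinuous function could store a matrix in the digits of one number. We place no restriction on the map from scores to trees.

### 2.3 Correlation Coordinates

Let the columns of the $K\times k$ matrix $F_\pi$ be an orthonormal basis of the mean-zero functions in $L^2(\pi)$, chosen smoothly in $\pi$ by Gram-Schmidt. Every matrix with marginals $\pi,\nu$ has a unique expression
$$[\pi,R,\nu]:=D_\pi\big(\mathbf 1\mathbf 1^\top+F_\pi RF_\nu^\top\big)D_\nu,\qquad R\in\mathbb R^{k\times k}.$$
For $J=[\pi,R,\nu]$, put
$$J(x):=[\pi,e^xR,\nu]=e^xJ+(1-e^x)\pi\nu^\top .$$
The *ray* of $J$ consists of those $J(x)$ that lie in $\mathcal J$. Decreasing $x$ adds independent noise. The following properties are direct consequences of the definitions.

- **(P1)** We have $[\pi,R,\nu]^\top=[\nu,R^\top,\pi]$. The ends of a Markov chain with edges $[\pi,R,\mu]$ and $[\mu,R',\nu]$ have joint matrix $[\pi,R,\mu]\circ[\mu,R',\nu]:=[\pi,RR',\nu]$.
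- **(P2)** We have $d[\pi,R,\nu]=-\log|\det R|$, so $d(J(x))=d(J)-kx$. Also $d>0$ on $\mathcal J$, because $e^{-2d}$ is a product of determinants of two positive stochastic matrices.
- **(P3)** The set $\mathcal J$ is open in $\Delta\times\mathrm{GL}_k\times\Delta$. It contains $J(x)$ for $J\in\mathcal J$ and $x\le0$, and it contains the *scalar edges* $[\pi,\lambda I,\pi]$ for $0<\lambda<1$. Any compact set of triples lies in $\mathcal J$ once $R$ is multiplied by a sufficiently small factor.
- **(P4)** Swapping two columns sends $[\pi,R,\nu]$ to $[\pi,RO,\nu']$, where $\det O=-1$ and $(O,\nu')$ does not depend on $(\pi,R)$.

The $\chi^2$-information of $J$ is $\|R\|_F^2$. For fixed marginals, the mutual information satisfies
$$\mathrm{MI}(J)=\tfrac12\|R\|_F^2+O(\|R\|_F^3).\tag{1}$$

## 3. Identifiability from One Number per Pair

### 3.1 An Example

Let $K=3$, let all marginals be uniform, and fix $L>1$. On the tree $12|34$, attach leaves $1,3$ with $R=\eta\operatorname{diag}(\sqrt L,1)$ and leaves $2,4$ with $R=\eta\operatorname{diag}(1,\sqrt L)$, for a small $\eta>0$. Let the middle edge be scalar with $\lambda^2=2L/(L^2+1)$. The $\chi^2$-informations are
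$$w_{12}=w_{13}=w_{24}=w_{34}=2L\eta^4,\qquad w_{14}=w_{23}=2L\lambda^2\eta^4 .$$
Exchanging leaves $2$ and $3$ changes the tree and preserves this table. By increasing $L$, we can make the middle edge as long as we wish.

### 3.2 Uniqueness of the Information Distance

Our main result says that every score suffers from such an ambiguity unless it is built from $d$.

**Theorem 2 (Uniqueness of the Information Distance)** *Let $K\ge2$ and let $w$ be a score.*

*(i) Fix any $m\ge4$. Then $w$ determines the trivalent models with $m$ leaves if and only if $w=\varphi\circ d_g$ for a continuous $g$ and a strictly monotone $\varphi$. In that case $w$ determines all leaf-observed models.*

*(ii) The score $w$ determines all models, including those with observed internal nodes, if and only if $w=\varphi\circ d$ for a strictly monotone $\varphi$.*

The proof, given in Appendix A.3, rests on two lemmas. The first produces pairs of indistinguishable quartets. Say that a star has *margin* $\varepsilon$ if $J^{hi}(\varepsilon)\in\mathcal J$ for every leaf $i$. For $x=(x_{ij})\in\mathbb R^6$, let
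$$\Sigma_1=x_{12}+x_{34},\qquad\Sigma_2=x_{13}+x_{24},\qquad\Sigma_3=x_{14}+x_{23}.$$

**Lemma 3 (Quartets near a Star)** *Let $S,S'$ be four-leaf stars of margin $\varepsilon$, with pairwise matrices $J^{ij}$ and $J'^{ij}$.*

*(i) Suppose that $\|x\|_\infty\le\varepsilon/2$, two of the sums $\Sigma_l$ are equal, and the third is larger. Then some quartet has pairwise matrices $J^{ij}(x_{ij})$, and its sibling pairs are the two pairs in the larger sum.*

*(ii) Call a pair $e$ "free" if $w(J^e(t))=w(J'^e(t))$ for all $|t|\le\varepsilon/2$. Suppose that each $\Sigma_l$ involves a free pair, and that its other pair $e_l$ satisfies*
$$w(J^{e_l}(\alpha_l))=w(J'^{e_l}(\alpha_l')),\qquad|\alpha_l|,|\alpha_l'|\le\varepsilon/10 .$$
*If the three differences $\alpha_l'-\alpha_l$ are distinct, then two quartets with different trees have the same scores. Their leaf marginals are those of $S$ and $S'$ respectively.*

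Geometrically, part (ii) is the fact that two tropical lines in the plane must meet; see Speyer and Sturmfels (2004) for the tropical view of tree space.

Now suppose that $w$ is strictly monotone on every ray, and let $J=[\pi,R,\nu]$. For $(\pi',Y)$ near $(\pi,I)$, define the *shift* $s_J(\pi',Y)$ as the unique $s$ such that
$$w[\pi',e^sYR,\nu]=w(J).\tag{2}$$
It is the adjustment of noise that compensates for a change in the first variable. The value $w(J)$ lies strictly between $w(J(-t))$ and $w(J(t))$ for small $t>0$, and strict inequalities survive perturbation. Hence the shift exists, vanishes at $(\pi,I)$, and is jointly continuous in $(J,\pi',Y)$.

**Definition 4 (Coherence)** A score is *coherent* if it is strictly monotone on every ray and $s_J=s_{J'}$ near $(\pi,I)$ whenever $J,J'$ have the same row marginal $\pi$.

**Lemma 5 (Rigidity of Coherent Scores)** *If $w$ is coherent, then there are a continuous $g$ and a strictly monotone $\varphi_0$ such that, for every $J\in\mathcal J$,*
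$$w(J(x))=\varphi_0\big(d_g(J(x))\big)\quad\text{for all sufficiently negative }x.\tag{3}$$

### 3.3 Consequences for Dependence Measures

One of the postulates of Rényi (1959) is that a dependence measure should vanish exactly at independence. For $K\ge3$, this postulate is incompatible with identifying latent trees.

**Corollary 6 (Failure of Dependence Measures)** *Let $K\ge3$. Suppose that a score extends continuously to all positive joint matrices and determines the trivalent models for some $m\ge4$. Then it is constant on the singular matrices. In particular, it cannot vanish exactly at independence.*

This excludes mutual information, $\chi^2$-information, maximal correlation, and the Hellinger and total variation distances from independence. It also shows that no such score adapts to an unknown number of hidden states. If the hidden variables of a leaf-observed model have fewer than $K$ states, then all pairwise matrices are singular and all scores coincide.

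Mutual information fails for $K=2$ as well. The matrices
$$J_+=\frac1{18}\begin{pmatrix}3&3\\3&9\end{pmatrix},\qquad J_-=\frac1{18}\begin{pmatrix}1&5\\5&7\end{pmatrix}\tag{4}$$
have the same marginals and the same information distance. Their mutual informations differ by $\frac1{18}\log\big(3^{27}/(5^{10}7^7)\big)\ne0$. This corrects a footnote in Section 5.5 of the arXiv version of Choi et al., according to which the two quantities are monotonically related for binary variables. Their algorithms use $d$ and are unaffected.

The failure is not confined to exceptional parameters.

**Proposition 7 (Ambiguity of Mutual Information)** *For every $K\ge2$, there is a nonempty open set of quartets each of which has the same six mutual informations as a quartet with a different tree.*

## 4. Scores and the Chow-Liu Tree

### 4.1 Scores with the Contraction Property

A *contraction* of $T$ is a tree on $V$ obtained by partitioning $T$ into connected sets, each containing one observed node, and shrinking each set to that node.

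**Definition 8 (Contraction Property)** A score has the *contraction property* if, in every model, some maximum-weight spanning tree for the weights $w_{ij}$ is a contraction of the latent tree.

Choi et al. prove this property for $-d$. To state the converse, call a continuous $g$ *admissible* if $|g(\pi)-g(\nu)|\le d(J)$ for all $J=[\pi,R,\nu]\in\mathcal J$. Examples are $g(\pi)=c\log\det D_\pi$ with $|c|\le\frac12$. Define the *$g$-surrogate* of a node $v$ by
$$\mathrm{Sg}_g(v):=\operatorname*{argmin}_{i\in V}\ \{d_{vi}+g(\pi_i)\},\qquad d_{vv}:=0 .$$

Suppose that these minimizers are unique. By admissibility, each observed node is its own surrogate. By additivity of $d$, every node between $v$ and $\mathrm{Sg}_g(v)$ has the same surrogate as $v$. Shrinking each node onto its surrogate therefore gives a contraction, which we denote by $T_g$.

**Theorem 9 (Converse to the Contraction Lemma)** *Let $w$ be a score that is strictly increasing on every ray. Then $w$ has the contraction property if and only if there is an admissible $g$ such that $T_g$ is the unique maximum-weight spanning tree in every model with unique $g$-surrogates. Every permutation-invariant admissible $g$ occurs, for $w=-d_g$.*

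Thus a score that always returns some contraction must choose its surrogates by information distance, up to a penalty on their marginals. The proof is in Appendix A.5.

### 4.2 The Chow-Liu Tree Can Be Arbitrary

One might hope that the mutual-information tree is at least close to a contraction. It need not be.

**Theorem 10 (Universality of the Chow-Liu Tree)** *Let $K\ge3$, let $T$ be any latent tree whose observed nodes are its $m\ge3$ leaves, and let $T^*$ be any tree on $V$. There is a model on $T$, with uniform marginals, whose unique Chow-Liu tree is $T^*$.*

## 5. Identifiability from Several Numbers per Pair

A *summary* is a smooth map $w:\mathcal J\to\mathbb R^r$, with no symmetry required. The learner receives $w(J^{ij})$ for $i<j$, together with all observed marginals. A quartet is *ambiguous* if a quartet with a different tree gives the same data. We say that $w$ *encodes $d$ at $J$* if, on some neighborhood of $J$, the distance $d$ is a function of $w$ and the two marginals.

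**Theorem 11 (Size of a Determinant-Free Summary)**

*(i) Let $r<(K-1)/3$. Then either $w$ encodes $d$ at every point of a dense open subset of $\mathcal J$, or a nonempty open set of quartets is ambiguous.*

*(ii) Let $K\ge7$. The summary consisting of the first rows and first columns of $J$ and $J^{-1}$, for which $r=4K$, encodes $d$ at no point. Its ambiguous quartets lie in a proper algebraic subset of the parameters.*

The procedure behind part (ii) resembles the sibling test of recursive grouping. Let $\Psi_{ijl}$ be the $(1,1)$ entry of $J^{il}(J^{jl})^{-1}$, a product familiar from spectral methods (Chang, 1996). Declare $i$ and $j$ to be siblings if $\Psi_{ijl}$ does not depend on $l$. Applied to all sets of four leaves, this test recovers a generic trivalent model of any size.

## 6. Conclusion

We showed that the information distance is forced, both for exact identification from one number per pair and for the spanning tree step of CLGrouping. Among smooth summaries, avoiding it takes a number of values per pair that is linear in the alphabet size.

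The proofs of Theorems 2 and 9 use only (P1)–(P4) and the convexity of $\Delta$. They therefore also apply to Gaussian latent trees with $k$-dimensional nodes. There the marginals are covariance matrices, $u$ is the identity, $R$ is the whitened cross-covariance, and relabeling means changing the sign of a coordinate.

Our results concern exact pairwise distributions, and Theorem 2 concerns the identification of every model. We leave open whether mutual informations determine a *generic* model with many leaves, as well as the best constant in Theorem 11.

## Appendix A. Proofs

### A.1 Proof of Lemma 3: Quartets near a Star

(i) By symmetry, assume $\Sigma_1>\Sigma_2=\Sigma_3$. Put $t=(\Sigma_1-\Sigma_2)/2>0$ and
$$y_1=\tfrac{x_{12}+x_{13}-x_{23}}2,\quad y_2=\tfrac{x_{12}+x_{23}-x_{13}}2,\quad y_3=\tfrac{x_{34}+x_{13}-x_{14}}2,\quad y_4=\tfrac{x_{34}+x_{14}-x_{13}}2 .$$
Then $|y_i|<\varepsilon$, $y_1+y_2=x_{12}$ and $y_3+y_4=x_{34}$. Since $\Sigma_2=\Sigma_3$, we also have $y_i+y_j-t=x_{ij}$ for $i\le2<j$.

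Split the center of $S$ into two nodes joined by a scalar edge with $\lambda=e^{-t}$. Attach $1,2$ to one of them and $3,4$ to the other, using the matrices $J^{hi}(y_i)$. By (P1), this is the required quartet.

(ii) Let $\delta_l=\alpha_l'-\alpha_l$, and index the sums so that $\delta_1<\delta_2<\delta_3$. Define $x,x'\in\mathbb R^6$ by $x_{e_l}=\alpha_l$ and $x'_{e_l}=\alpha'_l$. In both vectors, give the three free pairs the values $\delta_2-\delta_1-\alpha_1$, $-\alpha_2$ and $-\alpha_3$. All entries have absolute value at most $\varepsilon/2$.

The sums of $x$ are $(\delta_2-\delta_1,0,0)$, and those of $x'$ are $(\delta_2,\delta_2,\delta_3)$. Part (i), applied to $(S,x)$ and $(S',x')$, gives quartets with different trees. Their six scores agree by hypothesis. ∎

### A.2 Proof of Lemma 5: Rigidity of Coherent Scores

*Step 1: Fixed marginals.* Fix $\pi$, and let $\sigma(Y)$ denote the common germ at $Y=I$ of the functions $s_J(\pi,Y)$. Take any $R\in\mathrm{GL}_k$, rescaled so that $[\pi,R,\pi]\in\mathcal J$. We have
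$$[\pi,e^sYR,\pi]^\top=[\pi,e^s(R^{-1}YR)^\top R^\top,\pi].$$
Symmetry and coherence thus give $\sigma(Y)=\sigma((R^{-1}YR)^\top)$. A scalar $R$ gives $\sigma(Y)=\sigma(Y^\top)$. Hence, for each $R$,
$$\sigma(Y)=\sigma(R^{-1}YR)\quad\text{for }Y\text{ near }I .$$

Let $E$ be an off-diagonal matrix unit, and choose a diagonal $R$ with $R^{-1}ER=E/2$. Then $\sigma(I+tE)=\sigma(I+tE/2)$ for all small $t$. Iteration and continuity give $\sigma(I+tE)=0$. The matrices $I+tE$ form a group. So, for every $[\pi,R,\nu]\in\mathcal J$, the function $t\mapsto w[\pi,(I+tE)R,\nu]$ is locally constant wherever it is defined.

Every $Y\in\mathrm{SL}_k$ near $I$ is a product of boundedly many matrices $I+tE$, with parameters that tend to zero as $Y\to I$. Indeed, Gaussian elimination reduces the claim to blocks $\operatorname{diag}(c,1/c)$ with $c$ near $1$. Such a block is obtained by elimination from $(I+tE_{12})(I+t'E_{21})$, where $tt'=c-1$ and $|t|=|t'|$. Consequently
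$$w[\pi,YR,\nu]=w[\pi,R,\nu]\quad\text{for }Y\in\mathrm{SL}_k\text{ near }I.\tag{5}$$
For $k=1$, statement (5) is trivial.

*Step 2: Varying marginals.* For $J=[\pi,R,\nu]$, define $\gamma_J(\pi'):=k\,s_J(\pi',I)$ on an open neighborhood of $\pi$. For $\pi'$ in this neighborhood, $J'=[\pi',e^{s_J(\pi',I)}R,\nu]$ has the same score as $J$. By (2), $\gamma_{J'}=\gamma_J-\gamma_J(\pi')$ near $\pi'$.

Coherence at $\pi'$ now shows that any two of the functions $\gamma_J$ differ by a locally constant function on their common domain. Since $\Delta$ is simply connected, they patch together up to constants. That is, there is a continuous $g$ such that $\gamma_J=g-g(\pi)$ near $\pi$, for every $J$.

Use the coordinates $(\pi,Q,\nu)$, where $Q=e^{-(g(\pi)+g(\nu))/k}R$. Then $d_g=-\log|\det Q|$. We have just shown that $w$ is locally constant in $\pi$ for fixed $(Q,\nu)$. By transposition, the same holds for $\nu$. By (5), $w$ is locally constant in $Q$ on each level set of $\det Q$. Taking connected product neighborhoods, we conclude that $w$ is constant along every path in $\mathcal J$ on which $\det Q$ is constant.

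*Step 3: A common scale.* For small $c>0$, let $\varphi_0(-k\log c)$ be the score of $(u,cI,u)$. This function is strictly monotone.

Given $J=(\pi,Q,\nu)$, put $c=|\det Q|^{1/k}$. Since $\mathrm{SL}_k$ is connected, a path of triples with constant determinant joins $J$ to $(u,cI,u)$ or to $(u,cO,u)$, with $O$ as in (P4). By (P3), this path lies in $\mathcal J$ after multiplication by $e^x$, for all sufficiently negative $x$. The score is constant on it. By (P4), either endpoint has the score of $(u,e^xcI,u)$. This proves (3). ∎

### A.3 Proof of Theorem 2: Uniqueness of the Information Distance

*If:* Suppose that $w=\varphi\circ d_g$. For any four leaves, the three sums of $d_g$ over complementary pairs differ from those of $d$ by a common constant. They therefore reveal the induced tree on those leaves, and these induced trees determine a leaf-observed tree (Semple and Steel, 2003). If $w=\varphi\circ d$, then the scores give all information distances, from which recursive grouping recovers every latent tree (Choi et al., 2011).

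*Only if, part (i):* A *conflict* is a pair of quartets that have different trees, equal scores, and some leaf $i$ with the same marginal in both.

A conflict extends to every $m>4$. For small $\tau$, factor the edge at $i$ in each model as $J^{hi}(\tau)\circ[\pi_i,e^{-\tau}I,\pi_i]$, where $h$ is the neighbor of $i$. In both models, replace the second factor by the same rooted bifurcating tree with $m-3$ leaves. Give it scalar edges whose product from the root to each leaf is $e^{-\tau}$. All scores still agree, and the trees still differ. We may therefore assume that there is no conflict.

We use the following stars. Given $J_2,J_3,J_4$ with row marginal $\pi$ and $J_j(3\varepsilon)\in\mathcal J$, let $S(J_2,J_3,J_4)$ have edges
$$J^{1h}=[\pi,e^{-2\varepsilon}I,\pi],\qquad J^{hj}=J_j(2\varepsilon).\tag{6}$$
This star has margin $\varepsilon$, and $J^{1j}=J_j$.

*Step 1: The score is strictly monotone on rays.* Suppose that $w(J(t))=w(J(t'))$ for some $t<t'$ in $[-\varepsilon/2,\varepsilon/2]$. Apply Lemma 3(i) to $S(J,J,J)$ twice, with $(x_{12},x_{13},x_{14})$ equal to $(t',t,t)$ and to $(t,t',t)$, and the other entries zero. This gives a conflict. So $w$ is locally injective on each ray, and hence strictly monotone.

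*Step 2: The score is coherent.* Let $\mathcal C\subset\mathcal J$ be a compact connected set of matrices with row marginal $\pi$, and choose one $\varepsilon$ for all of them. Let $J_2,J_3,J_4\in\mathcal C$ and $S=S(J_2,J_3,J_4)$. Obtain $S'$ by replacing $J^{1h}$ with $[\pi',e^{-2\varepsilon}Y,\pi]$.

If $(\pi',Y)$ is close enough to $(\pi,I)$, then $S'$ has margin $\varepsilon$ and $|s_J(\pi',Y)|\le\varepsilon/10$ throughout $\mathcal C$. The pairs $23,24,34$ are free. The pair $1j$ satisfies the hypothesis of Lemma 3(ii) with $\alpha=0$ and $\alpha'=s_{J_j}(\pi',Y)$. As there is no conflict, the continuous function $J\mapsto s_J(\pi',Y)$ takes at most two values on $\mathcal C$. It is therefore constant.

By (P3), two matrices with row marginal $\pi$ and the same sign of $\det R$ are joined by a path of matrices in $\mathcal J$ with that row marginal. By (P4), a column swap reverses the sign and leaves $s_J$ unchanged. Thus $w$ is coherent. Let $g$ be given by Lemma 5.

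*Step 3: Two special cases.* We claim that $d_g(J)=d_g(J')$ implies $w(J)=w(J')$ when

- (A) $J$ and $J'$ have the same row marginal $\pi$, or
- (B) $J=[\pi,\lambda I,\pi]$ and $J'=[\pi',\lambda'I,\pi']$.

Suppose not. By (3), $w(J(x))=w(J'(x))$ for all sufficiently negative $x$. Let $x^*$ be the infimum of the $x\le0$ at which equality fails, and replace $J,J'$ by $J(x^*),J'(x^*)$. Now $w(J)=w(J')$, and the equation
$$w(J(x))=w\big(J'(x+\delta(x))\big)$$
defines a continuous function $\delta$ near $0$. We have $\delta(0)=0$, but $\delta$ is nonzero arbitrarily close to $0$. Hence $\delta$ takes infinitely many values in every neighborhood of $0$.

We first build stars $S,S'$ on leaves $1,2,3$. In case (A), let $S$ have the edges (6) with $(J_2,J_3)=(J,J')$, and let $S'$ have them with $(J_2,J_3)=(J',J)$. In case (B), give all three edges of $S$ the matrix $[\pi,\sqrt\lambda I,\pi]$, and those of $S'$ the matrix $[\pi',\sqrt{\lambda'}I,\pi']$. Fix a common margin $\varepsilon$.

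Attach leaf $4$ to each star by $[\mu,\eta I,u]$, where $\mu$ is the marginal of its center. Since $d_g(J)=d_g(J')$, each pair $i4$ has the same value of $d_g$ in $S$ and $S'$. Its two matrices move down fixed rays as $\eta\to0$. By (3), the pairs $14,24,34$ are free for small $\eta$.

In case (A), pick a small $x$ with $\delta(x)\ne0$. The pairs $12$ and $13$ satisfy the hypothesis of Lemma 3(ii) with differences $\delta(x)$ and $-\delta(x)$. The pair $23$ satisfies it with difference $0$, since its two matrices are transposes. In case (B), assign to $12,13,23$ three small arguments at which $\delta$ has distinct values. Either way we obtain a conflict, which proves the claim.

*Step 4: The general case.* Let $J=[\pi,R,\nu]$, transposed if necessary so that $g(\pi)\le g(\nu)$. Then $d_g(J)>2g(\pi)$, so some scalar edge $[\pi,\lambda I,\pi]$ has the same value of $d_g$. By (A), it has the same score as $J$. By (B), this score depends only on $d_g(J)$. Thus $w=\varphi\circ d_g$. The ray of $J$ attains all values of $d_g$ in $[d_g(J),\infty)$, so Step 1 shows that $\varphi$ is strictly monotone.

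*Only if, part (ii):* By part (i), $w=\varphi\circ d_g$. Suppose that $g(\pi)-g(\pi')=c>0$. Consider two models with scalar edges:

- the observed chain $1-2-3$, with all marginals $\pi$ and edge distances $1,1$;
- the three-leaf star, with all marginals $\pi'$ and edge distances $1+c,\ c,\ 1+c$.

In both, the values of $d_g-2g(\pi)$ on the pairs $12,23,13$ are $1,1,2$. This contradicts the hypothesis, so $g$ is constant and can be absorbed into $\varphi$. ∎

### A.4 Proofs of Corollary 6 and Proposition 7: Dependence Measures

*Corollary 6.* A positive singular matrix is a limit of matrices in $\mathcal J$ along which $d_g\to\infty$. By Theorem 2, its score is $\lim_{t\to\infty}\varphi(t)$. For $K\ge3$, the singular matrices include both independent and dependent distributions. ∎

*Proposition 7.* Let $w=\mathrm{MI}$. On a ray, $w$ is a strictly convex analytic function of $e^x$ with its minimum at $0$. Its derivative along the ray is therefore positive, and the shifts are smooth.

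The score is not coherent. Otherwise, (3) and analyticity in $x$ would give $w(J(x))=w(J'(x))$ for all $x\le0$, whenever $J,J'$ have equal marginals and equal $d$. For $K=2$ this contradicts (4). For $K\ge3$ it contradicts (1), with $R=\eta I$ and $R'=\eta\operatorname{diag}(2,\frac12,1,\dots,1)$.

Let $\omega_J$ be the differential of $s_J$ at $(\pi,I)$. Suppose that it were always a function $\omega_\pi$ of the row marginal alone. Along any short smooth path $(\pi_t,Y_t)$ from $(\pi,I)$, equation (2) would then give
$$\tfrac{d}{dt}s_J(\pi_t,Y_t)=\omega_{\pi_t}(\dot\pi_t,\dot Y_tY_t^{-1}),$$
and integration would give coherence. So, for some $\pi$ and some path, the derivative at $t=0$ depends on $J$.

By the connectivity and column-swap argument in Step 2 of Appendix A.3, this derivative takes an interval of values. Choose $J_2,J_3,J_4$ such that the functions $s_j(t):=s_{J_j}(\pi_t,Y_t)$ satisfy $s_2'(0)<s_4'(0)<s_3'(0)$.

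Fix a small $t_0>0$ and put $c=s_4(t_0)-s_2(t_0)>0$. Let $p$ be the quartet on $12|34$ constructed in Lemma 3(i) from $S(J_2,J_3,J_4)$, with $x_{34}=c$ and the other entries zero.

Let $q$ be a quartet near $p$. Its restriction to $2,3,4$ is a star, with center marginal $\mu$, say. Attach leaf $1$ to this star by $J^{1h}=[\pi_t,e^{-2\varepsilon}Y_t,\mu]$. Let $\xi_j(t)$ be the amount by which the pair $1j$ must move along its ray to attain its score in $q$. These numbers are small and continuous in $(q,t)$. At $q=p$ they are
$$\xi_2=s_2+c/2,\qquad\xi_3=s_3-c/2,\qquad\xi_4=s_4-c/2 .$$
On $[t_0/2,2t_0]$ we have $\xi_3>\xi_4$, and $\xi_4-\xi_2$ has opposite signs at the two endpoints. Both facts persist for $q$ near $p$. Hence some $t$ gives $\xi_2=\xi_4<\xi_3$. Lemma 3(i), with $x_{1j}=\xi_j$ and the other entries zero, yields a quartet on $13|24$ with the scores of $q$. ∎

### A.5 Proof of Theorem 9: Converse to the Contraction Lemma

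*If:* Moving the edges along their rays varies the edge distances freely and fixes the marginals. Ties between surrogates lie on finitely many hyperplanes in these distances, so models without ties are dense. There are finitely many contractions of $T$, so the condition that one of them is optimal is closed. It therefore holds in every model.

*Only if:* An observed three-node chain is its own only contraction. Hence
$$w(J\circ J')\le\min\{w(J),w(J')\}.\tag{7}$$
The inequality is strict, since $J\circ J'=J(t)\circ J'(-t)$ for small $t$ of either sign.

The contractions of a star are the spanning trees in which one observed node, the *hub*, is adjacent to all others. If $a$ is the hub of an optimal tree, then an edge exchange gives
$$w_{aj}\ge w_{ij}\quad\text{for all distinct }i,j\ne a.\tag{8}$$
Every star must therefore have a leaf $a$ satisfying (8).

*Step 1: The score is coherent.* Let $J_2,J_3$ have row marginal $\pi$. Suppose that $s_{J_2}(\pi',Y)<s<s_{J_3}(\pi',Y)$ for some $(\pi',Y)$ sufficiently close to $(\pi,I)$. Form a star with leaves $1,2,3$ as in (6), and with $J^{4h}=[\pi',e^{s-2\varepsilon}Y,\pi]$.

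By the choice of $s$, we have $w_{42}>w_{12}$ and $w_{13}>w_{43}$. These inequalities exclude the hubs $1$ and $4$. Since $J^{23}=J_2(3\varepsilon)^\top\circ J_3(\varepsilon)$ and we are free to choose $\varepsilon$ so small that $J_j(4\varepsilon)\in\mathcal J$, we can also write
$$J^{23}=J_2(4\varepsilon)^\top\circ J_3=J_2^\top\circ J_3(4\varepsilon).$$
The strict form of (7) gives $w_{23}<w_{13}$ and $w_{23}<w_{12}$, which exclude the hubs $2$ and $3$. This contradiction proves coherence. Take $g,\varphi_0$ from Lemma 5. Here $\varphi_0$ is decreasing.

*Step 2: The function $g$ is admissible.* Apply (7) to $J=[\pi,R,\nu]$ and $J'=[\nu,\eta I,\nu]$. For small $\eta$, equation (3) gives $d_g(J\circ J')\ge d_g(J')$. This says that $d(J)\ge g(\nu)-g(\pi)$. Transposition gives the other inequality.

*Step 3: Triples.* Fix a model with unique $g$-surrogates. Let $a,i,j$ be distinct observed nodes, and let $h$ be the node common to the three paths between them. We claim that
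$$\mathrm{Sg}_g(h)=a\quad\Longrightarrow\quad w_{aj}>w_{ij}.\tag{9}$$
If $h$ is observed, then $h=a$ and the claim is the strict form of (7).

Otherwise, form a star with edges $J^{ha}(-\tau)$, $J^{hi}$, $J^{hj}$, and a new leaf $z$ attached by $[\pi_h,\eta I,\pi_h]$. Take $\tau>0$ so small that $a$ remains the strict minimizer of $d_{h\cdot}+g(\pi_\cdot)$ among $a,i,j$.

For small $\eta$, equation (3) gives $w_{za}>\max\{w_{zi},w_{zj}\}$ in this star, which excludes the hubs $i$ and $j$. It also shows that $w_{za}$ equals the score of a point far down the ray of the pair $ia$. Thus $w_{za}<w_{ia}$, which excludes the hub $z$. So $a$ satisfies (8), and $w(J^{aj}(-\tau))\ge w_{ij}$. This proves (9).

*Step 4: The spanning tree.* We follow the cut argument of Choi et al., using only comparisons between pairs that share a node. (See also Ghassemi et al., 2026, on ordinal spanning trees in tree metrics.)

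An edge $ab$ of $T_g$ comes from an edge $vv'$ of $T$ with surrogates $a$ and $b$, and the two edges induce the same cut of $V$. Let $i$ be on the side of $v$ and $j$ on the side of $v'$. If $j\ne b$, then the paths among $a,b,j$ meet between $v'$ and $b$, so (9) gives $w_{ab}>w_{aj}$. If $i\ne a$, then the paths among $a,i,j$ meet between $v$ and $a$, so $w_{aj}>w_{ij}$.

Each edge of $T_g$ is therefore the unique heaviest pair across its cut, and $T_g$ is the unique optimal tree. Finally, for $w=-d_g$, statement (9) follows directly from additivity. Step 4 then proves the last assertion of the theorem. ∎

### A.6 Proof of Theorem 10: Universality of the Chow-Liu Tree

We first find $b_i\in\mathbb R$ and $z_i\in\mathbb R^2$ such that $T^*$ is the unique maximum spanning tree for
$$c_{ij}=b_i+b_j+\langle z_i,z_j\rangle .$$
Root $T^*$ and proceed level by level. The nodes at level $\ell$ receive distinct points on a circle of radius $r_\ell$ about the origin, and a common value of $b$. The root receives a unit vector and $b=0$.

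For each node $j$ at level $\ell+1$, choose a unit vector $\theta_j$ close to the direction of its parent, keeping these vectors distinct. If it is close enough, the parent uniquely maximizes $\langle z_i,\theta_j\rangle$ over the nodes $i$ at levels at most $\ell$. Put $z_j=r_{\ell+1}\theta_j$, with $r_{\ell+1}>r_\ell$ so large that the parent also uniquely maximizes $b_i+\langle z_i,z_j\rangle$.

Next make the new value of $b$ very negative. Then all pairs of old nodes outweigh all pairs with one new node, and these outweigh all pairs of new nodes. At the end, each pair outside $T^*$ is strictly lighter than every edge on its path in $T^*$. So $T^*$ is the unique optimum.

For small $\eta>0$, define the positive definite $k\times k$ matrices
$$G_i=\left((1+\eta^2b_i)I_2+\eta\begin{pmatrix}z_{i1}&z_{i2}\\z_{i2}&-z_{i1}\end{pmatrix}\right)\oplus I_{k-2}.$$
They satisfy $\operatorname{tr}(G_iG_j)=k+2\eta^2c_{ij}+O(\eta^4)$. In the star with edges $[u,\varepsilon G_i^{1/2},u]$, equation (1) gives
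$$\mathrm{MI}(J^{ij})=\tfrac12\varepsilon^4\operatorname{tr}(G_iG_j)+O(\varepsilon^6).$$
Choosing $\eta$ and then $\varepsilon$ small preserves every strict inequality among the $c_{ij}$. Now use these matrices on the pendant edges of $T$, and $[u,\lambda I,u]$ on its other edges. As $\lambda\to1$, the pairwise matrices converge to those of the star. Hence $T^*$ is the unique Chow-Liu tree for $\lambda$ near $1$. ∎

### A.7 Proof of Theorem 11: Size of a Determinant-Free Summary

(i) The map $(w,\pi,\nu)$ has locally constant rank on a dense open subset of $\mathcal J$. Suppose that the differential of $d$ lies in the span of the differentials of its components throughout this subset. Then the constant rank theorem gives the first alternative.

Otherwise, the differential of $d$ lies outside this span on a nonempty open set $\mathcal U$. After shrinking $\mathcal U$, we can choose $r'\le r$ components $f$ of $w$ such that $(f,\pi,\nu)$ is a submersion and determines $w$ on $\mathcal U$.

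Fix marginals $\pi,\nu$ for which $U=\{R:[\pi,R,\nu]\in\mathcal U\}$ is nonempty, and regard $f$ as a function of $R$. Let $L(R)$ be the $r'$-dimensional space of matrices $Z$ for which $Y\mapsto\operatorname{tr}(ZY)$ is a linear combination of the functionals $Y\mapsto Df_l(R)[YR]$. The derivative of $d$ in the direction $YR$ is $-\operatorname{tr}Y$. Thus $I\notin L(R)$.

*Claim: For every space $W$ of matrices with $\dim W\le2r$, some $R\in U$ has $L(R)\cap W=\{0\}$.*

Suppose not. The dimension of $L(R)\cap W$ attains its minimum on an open set. On a smaller open set we can choose a smooth $Z(R)\in L(R)\cap W$ of unit norm. It is not a multiple of $I$. There are smooth functions $c_l$ such that
$$\operatorname{tr}\big(Z\,\mathrm dR\,R^{-1}\big)=\sum_lc_l\,\mathrm df_l .$$
Fix $R$, and let $N$ be the space of all $Y$ with $Df(R)[YR]=0$ and $DZ(R)[YR]=0$. Since $Z$ takes values in the unit sphere of $W$, the codimension of $N$ is at most $3r-1$. Take the exterior derivative of the displayed identity, and evaluate it on $YR$ and $Y'R$. This gives
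$$\operatorname{tr}\big(Z(YY'-Y'Y)\big)=0\qquad\text{for all }Y,Y'\in N .$$

The left side is an alternating form, the Kirillov-Kostant form of $Z$. Its kernel is the space of matrices commuting with $Z$. By Frobenius's formula (Gantmacher, 1959, Chapter VIII), this kernel has dimension at most $(k-1)^2+1$ for a nonscalar $Z$. The form therefore has rank at least $2(k-1)$, and any subspace on which it vanishes has codimension at least $k-1$. Hence $3r\ge k$, contrary to assumption. This proves the claim.

Applying the claim twice, choose $R_2,R_3,R_4\in U$ such that the sum $L(R_2)+L(R_3)+L(R_4)$ is direct. Then the map
$$A\mapsto\big(f(AR_2),f(AR_3),f(AR_4)\big)\tag{10}$$
has surjective differential at $A=I$.

Let $S$ be the star (6) with $J_j=[\pi,R_j,\nu]$. Let $q$ be any quartet on $12|34$ whose pendant edges are close to those of $S$ and whose middle edge is close to $D_\pi$. Such quartets form a nonempty open set. The restriction of $q$ to $2,3,4$ is a star whose edges $[\mu,B_j,\pi_j]$ are close to those of $S$.

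Insert a hidden node $h'$ on the edge to leaf $3$, factoring that edge as $[\mu,e^{-t}I,\mu]\circ[\mu,e^tB_3,\pi_3]$ with $t>0$ small. Attach leaf $1$ by $J^{1h'}=[\pi_1,e^{-2\varepsilon}A,\mu]$. The resulting quartet has tree $13|24$. It shares with $q$ its observed marginals and its distribution on $2,3,4$.

It remains to match $f$ on the three pairs $1j$. In the limit $q=S$, $t=0$, these equations are solved by $A=I$, and their differential in $A$ is that of (10). By the implicit function theorem, they have a solution near $I$ for all nearby $q$ and small $t$. Since $(f,\pi,\nu)$ determines $w$ on $\mathcal U$, every such $q$ is ambiguous.

(ii) Each $\Psi_{ijl}$ can be computed from the summary, whatever the order of the indices. If $i,j$ are siblings with parent $h$, then
$$J^{il}(J^{jl})^{-1}=J^{ih}(J^{jh})^{-1},$$
so $\Psi_{ijl}$ does not depend on $l$.

If $i,j$ are not siblings, then the difference between the two values of $\Psi_{ijl}$ is a nonzero rational function of the root marginal and the transition matrices. To see this, take uniform marginals and scalar edges, so that $J^{ij}=[u,\rho_{ij}I,u]$. Then
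$$\Psi_{ijl}=\frac1K+\Big(1-\frac1K\Big)\frac{\rho_{il}}{\rho_{jl}},$$
and the two ratios differ by the square of the middle edge's parameter. Outside a proper algebraic subset, a quartet thus violates identities that hold on each of the other two trees. Such a quartet is not ambiguous.

Finally, fix $J\in\mathcal J$ and let $e$ be the first coordinate vector. Choose
$$a\perp\{\mathbf 1,e,J^{-\top}e\},\qquad b\perp\{\mathbf 1,e,J^{-1}e\},\qquad b^\top J^{-1}a\ne0 .$$
This is possible because the pairing $b^\top J^{-1}a$ is nondegenerate and the dimensions of the two orthogonal complements sum to at least $2K-6>K$. For small $t$, the matrix $J+tab^\top$ has the same marginals and the same summary as $J$. Its determinant is $(1+t\,b^\top J^{-1}a)\det J$. Hence the summary does not encode $d$ at $J$. ∎
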